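\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\Pp}{{\mathsf P}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\ii}{{\mathrm i}}

\begin{document}

\title{The worst-case rate of convergence for inhomogeneous $M/M/S$ systems with both batch arrivals and balking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We consider the $M/M/S$ queueing system with time-dependent intensities, single services, arrivals in batches of size at most $S$, and balking: the arrival intensities are non-increasing in the number of customers. The offered load never exceeds a fixed $\rho<1$, and time is measured in mean service times. With batches alone, or balking alone, the logarithmic norm gives a rate of convergence of at least $(1-\sqrt\rho)^2$ for every $S$. We show that no such bound holds when both are present. As $S\to\infty$, the worst-case rate is $\exp(-\Theta(\sqrt S))$. This order of the exponent is attained with a periodic arrival intensity, one batch size and a fixed admission threshold. For constant intensities the worst-case rate is $S^{-2/3}$, up to a factor $O((\ln S)^8)$.

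\section{Introduction}

This paper concerns the Markov chain on $\{0,1,2,\dots\}$ that counts the customers in a queueing system with $S$ servers and non-random, time-dependent intensities. The problem is to bound the rate at which the chain forgets its initial state. Customers are served one by one, and we distinguish three classes of arrivals:
\begin{enumerate}[I.]
\item single arrivals with balking;
\item batch arrivals without balking;
\item batch arrivals with balking.
\end{enumerate}

Class I consists of birth-death processes, for which the logarithmic norm method is well established \cite{GZ}. Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva \cite{Z} gave a unified version of the method for four classes of systems, including I and II. In their conclusion they propose extending it to systems with balking. Class III is the common generalization of I and II, and we determine how much of their bound can be extended to it, by any method.

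Later work added other techniques for the same four classes \cite{three,ZSS}. Bounds for particular models with balking appear in \cite{ZSKA,KSZ}, and finite queues that admit batches only when empty are treated in \cite{KOZR}. We know of no earlier result on how the rate in class III can depend on $S$.

Let the batch sizes be at most $S$ and the offered load at most $\rho<1$ at all times. In classes I and II the rate is bounded below independently of $S$. Balking only removes work, so one might expect the same in class III. In fact the worst-case rate there is
\[
\exp(-\Theta(\sqrt S))\ \text{ for periodic intensities},\qquad
S^{-2/3+o(1)}\ \text{ for constant intensities}.
\]

The exponents have a simple informal explanation. Suppose that batches of size $K$ are offered with intensity $\Lambda$ and join only below a threshold. The queue then fills and drains almost periodically. Its phase is blurred at rate $1/K$ by the service times, and at rate $1/\Lambda^2$ by the wait for a batch. The load constraint is $K\Lambda\le\rho S$, and balancing the two terms gives $S^{-2/3}$. A periodic input can lock the oscillation at twice its own period. The phase then changes only through events of probability $e^{-cK}$ or $e^{-c\Lambda}$, and balancing gives $e^{-c\sqrt S}$.

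These mechanisms are familiar from integrate-and-fire models \cite{KHR} and from autonomous and periodically driven stochastic clocks \cite{BS,OSB}. Most of our work goes into showing that no batch-size distribution and no balking rule gives a worse exponent. For time-dependent intensities we use a coupling on a sequence of scales. For constant intensities we show that a slowly decaying eigenfunction would make the queue an accurate clock, and we obtain a contradiction by postponing one batch.

Section 2 describes the system. Section 3 states the results, and Section 4 proves the convergence bounds. Section 5 contains the examples, and Section 6 lists what remains open.

\section{System description and definitions}

Let $X(t)$ be the number of customers at time $t$, and put $\mu_i=\min(i,S)$. The non-zero transition intensities are
\[
q_{i,i-1}(t)=\mu_i\,\mu(t),\qquad q_{i,i+k}(t)=\lambda_k(i,t),\quad 1\le k\le S.
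\]
They are bounded and measurable, and $M(t)=\int_0^t\mu(u)\,du\to\infty$. Fix $\rho\in(0,1)$. By a \emph{system} we mean such a chain that satisfies, for all $i,k,t$,
\begin{gather}
\lambda_k(i+1,t)\le\lambda_k(i,t),\label{balk}\\
\sum_{k=1}^S k\lambda_k(0,t)\le\rho S\mu(t).\label{load}
\end{gather}
Thus batches of size $k$ are \emph{offered} according to a Poisson process of intensity $\lambda_k(0,t)$. Each carries an independent uniform mark in $[0,1]$, and it \emph{joins} in state $i$ if the mark is at most $\lambda_k(i,t)/\lambda_k(0,t)$.

Let $\vp^i(t)$ be the distribution of $X(t)$ given $X(0)=i$, and let $\|\cdot\|$ be the $l_1$-norm. The \emph{rate of convergence} is
\[
\gamma=\inf_{i\ne j}\ \liminf_{t\to\infty}\frac{-\ln\|\vp^i(t)-\vp^j(t)\|}{M(t)}.
\]
By \eqref{balk} and \eqref{load}, all intensities vanish when $\mu(t)=0$. So $M(t)$ can be used as the time variable, and we assume $\mu(t)\equiv1$ in the proofs of Sections 3 and 4.

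We write $Q$ for the generator, and $\Pp_x,\E_x$ for probability and expectation given $X(0)=x$. The hitting time of $y$ is $T_y$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. ``Large $S$'' means $S\ge S_0(\rho)$. Finally,
\[
a=(1-\sqrt\rho)^2,\qquad d=\rho^{-1/(2S)},\qquad V(i)=d^{\,i}.
\]

\section{Main results}

We first see what geometric weights give. Write $QV(x)=A(x)V(x)-B(x)$, where
\[
A(x)=\sum_k\lambda_k(x,t)(d^k-1),\qquad B(x)=(1-d^{-1})\mu_xV(x).
\]
The function $A$ is non-increasing. Since $d^k-1\le(k/S)(d^S-1)$, we have $A(0)\le\sqrt\rho-\rho$. The ratio $(B(i)-B(i-1))/(V(i)-V(i-1))$ is at least $1$ for $i\le S$, and equals $S(1-d^{-1})\ge1-\sqrt\rho$ for $i>S$. Hence
\begin{equation}\label{col}
QV(y)-QV(x)\le-a\,(V(y)-V(x)),\qquad x<y.
\end{equation}
Taking $x=0$ gives $QV\le1-aV$, and so
\begin{equation}\label{drift}
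\E_xV(X(t))\le e^{-at}V(x)+1/a.
\end{equation}

In the \emph{standard coupling}, two copies $X,Y$ use the same offered batches and marks. In states $x\le y$ they have joint departures with intensity $\mu_x$, and the upper copy has separate departures with intensity $\mu_y-\mu_x$. Put $D=|X-Y|$ and $W=|V(X)-V(Y)|$. An \emph{overshoot} occurs when a batch of size $k>2D$ joins only the lower copy. Only an overshoot can increase $D$, and it leaves $D<k$.

Any other batch of size $k$ multiplies $W$ by at most $d^k$. Departures contribute $B(x)-B(y)\le-(1-\sqrt\rho)W$ to the drift of $W$. Therefore
\begin{equation}\label{contr}
\E\,[W(t);\ \text{no overshoot in }[0,t]]\le e^{-at}W(0).
\end{equation}
Since $W\ge d-1$ when $X\ne Y$, we obtain the following.

\begin{proposition}
If the $\lambda_k(i,t)$ do not depend on $i$, or if they vanish for $k>2$, then $\gamma\ge(1-\sqrt\rho)^2$.
\end{proposition}

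For classes I and II this is the bound of \cite[Theorem 1]{Z} with the weights $d_i=d^{\,i-1}$. The next two theorems describe what overshoots can cost.

\begin{theorem}\label{t1}
\begin{enumerate}[(i)]
\item Every system is weakly ergodic, and for all $i,j$ and $t\ge0$,
\[
\|\vp^i(t)-\vp^j(t)\|\le C\,(V(i)+V(j))\exp\bigl(-e^{-C\sqrt S}M(t)\bigr).
\]
In particular $\gamma\ge e^{-C\sqrt S}$.
\item For every large $S$ there is a system with $\gamma\le e^{-c\sqrt S}$. It has a constant service intensity, a $1$-periodic arrival intensity, one batch size and a fixed admission threshold.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Let $S$ be large.
\begin{enumerate}[(i)]
\item Every system with constant intensities has $\gamma\ge S^{-2/3}(\ln S)^{-8}$.
\item There is a system with constant intensities, one batch size and a fixed admission threshold for which $\gamma\le CS^{-2/3}$.
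\end{enumerate}
\end{theorem}

The method of \cite{Z} rewrites the Kolmogorov system in the variables $d_j\sum_{i\ge j}p_i$. If the new matrix is non-negative off the diagonal and its column sums are at most $-\alpha(t)$, it gives convergence of order $\exp(-\int_0^t\alpha(u)\,du)$. For $d_i=d^{\,i-1}$ the $j$-th column sum is $(QV(j)-QV(j-1))/(V(j)-V(j-1))$. So \eqref{col} and Theorem~\ref{t1}(ii) yield the following.

\begin{corollary}
Every system satisfies the column-sum condition with $\alpha(t)=a\mu(t)$. Hence the non-negativity assumption in \cite[Theorem 1]{Z} cannot be dropped, even if $\alpha(t)$ in the conclusion is divided by a fixed power of $S$.
\end{corollary}

\section{Convergence bounds}

Both proofs use the following form of Harris' argument, taken from Hairer and Mattingly \cite{HM}.

\begin{lemma}\label{harris}
Let $R$ be a substochastic kernel, $U\ge0$, $b>0$ and $0<\varepsilon\le1$. Suppose that $RU\le U/2+b$, and that $R1\le1-\varepsilon$ on $\{U\le4b\}$. Then $\Phi=1+\varepsilon U/(2b)$ satisfies $R\Phi\le(1-\varepsilon/6)\Phi$.
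\end{lemma}

\begin{proof}
Put $u=\varepsilon U/(2b)$. If $U\le4b$, then $R\Phi\le1-\varepsilon/2+u/2\le(1-\varepsilon/2)\Phi$. Otherwise $u>2\varepsilon$, and $R\Phi\le1+3u/4\le(1-\varepsilon/6)\Phi$.
\end{proof}

\subsection{Inhomogeneous $M/M/S$ system with batch arrivals and balking}

We prove Theorem~\ref{t1}(i). Put $U=V(X)+V(Y)$ and $b=2/a$. By \eqref{drift}, $\E U(t)\le e^{-at}U(0)+b$ under any coupling. We show that two copies with $U\le8b$, started at any instant, can be made to meet within time $C\sqrt S$ with probability at least $e^{-C\sqrt S}$.

\medskip\noindent\textit{Step 1: reaching distance $\sqrt S$.}
Let $K_j=2^j\lceil\sqrt S\rceil$, and let $J\ge0$ be the least integer with $V(K_J)\ge8b$. Then $J\le C\ln(S+1)$, and $U\le8b$ implies $D\le K_J$. Choose $t_0$ with $8b(8b+1)e^{-at_0}=1/4$.

Use the standard coupling. Suppose that $U\le8b$ and $D\le2K_j$ at some instant, where $j<J$. By \eqref{load}, with probability at least $e^{-t_0S/K_j}$ no batch larger than $K_j$ is offered in the next $t_0$ time units. Condition on this event. The result is the system with those batches deleted, which still satisfies \eqref{balk} and \eqref{load}.

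In that system the pair cannot leave the set $\{D\le K_j\}$, and overshoots occur only inside this set. By \eqref{contr}, the conditional probability that $D>K_j$ at the end of the interval is at most
\[
e^{-at_0}\,\frac{8b\,(d^{2K_j}-1)}{d^{K_j}-1}\le\frac14.
\]
The conditional mean of $U$ at the end is at most $2b$, so $U>8b$ also has conditional probability at most $1/4$.

Apply this for $j=J-1,\dots,0$. After time $Jt_0$ we have $D\le K_0$ with probability at least
\[
\prod_{j<J}\tfrac12e^{-t_0S/K_j}\ge2^{-J}e^{-2t_0\sqrt S}.
\]

\noindent\textit{Step 2: meeting.}
Now change the coupling of departures in states $x<y$ with $D\le K_0$. Give intensity $\mu_y-D$ to joint departures, $D$ to departures of the upper copy alone, and $D-(\mu_y-\mu_x)$ to departures of the lower copy alone. These are non-negative, because $\mu_y-\mu_x\le D\le\min(y,S)$. Define the non-increasing function
\[
\psi(n)=\prod_{j=1}^n\frac{j}{2j+1+S/j}\quad(0\le n\le K_0),\qquad\psi(n)=0\quad(n>K_0).
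\]
For $1\le D\le K_0$, the transitions that increase $D$ have total intensity at most $D+S/D$. So the drift of $\psi(D)$ is at least
\[
D\bigl(\psi(D-1)-\psi(D)\bigr)-(D+S/D)\psi(D)=\psi(D).
\]
For $D>K_0$ the drift is trivially at least $\psi(D)=0$. Thus $e^{-t}\psi(D(t))$, stopped at the meeting time, is a submartingale. Starting from $D\le K_0$, the copies therefore meet within time $t$ with probability at least $\psi(K_0)-e^{-t}$. Moreover,
\[
\psi(K_0)\ge\prod_{j=1}^{K_0}\frac{j^2}{4K_0^2}\ge(2e)^{-2K_0}.
\]
For $t=5K_0$ the meeting probability is at least $\frac12(2e)^{-2K_0}$.

\medskip\noindent\textit{Step 3: iteration.}
Repeat the construction on successive intervals of length $(J+1)t_0+5K_0\le C\sqrt S$. On each interval, the kernel of the pair killed at the meeting time satisfies Lemma~\ref{harris} with $\varepsilon=e^{-C\sqrt S}$. The copies are still apart after $n$ intervals with probability at most $(1-\varepsilon/6)^n(1+V(i)+V(j))$. The coupling inequality gives the stated bound, and weak ergodicity follows by dominated convergence. \qed

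\subsection{Homogeneous $M/M/S$ system with batch arrivals and balking}

In this subsection the intensities are constant and $S$ is large. Put $L=\ln S$ and $r=(1+\rho)/2$. We often use the fact that $X$ moves down only by unit steps.

\begin{lemma}\label{centre}
There are a state $z\le\lceil rS\rceil$ and a number $t_*=CL$ such that $\E_xe^{T_z/t_*}\le CV(x)$ for all $x$.
\end{lemma}

\begin{proof}
Take an integer $N$ with $2S\le N\le CS$ and $V(N)\ge4/a$. Let $t_1=CL$ with a large constant. Above $rS$ the drift of $X$ is at most $-(r-\rho)S$, so $\E_NT_{\lceil rS\rceil}\le C$. Let $z$ be the least state with $\Pp_N(T_z\le t_1)\ge1/3$. Then $z\le\lceil rS\rceil$, and $\Pp_y(T_z\le t_1)\ge1/3$ for $z\le y\le N$.

For $x<z$, run the standard coupling from $X(0)=x$, $Y(0)=N$. By \eqref{contr}, the probability that $X<Y$ throughout $[0,t_1]$ is at most $e^{-at_1}V(N)/(d-1)\le1/3$. The probability that $Y$ falls below $z$ in this time is less than $1/3$. So with probability at least $1/3$, $X$ enters $[z,\infty)$ by time $t_1$, at a state not exceeding $z+S\le N$.

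Hence $\Pp_x(T_z\le2t_1)\ge1/9$ for all $x\le N$. Apply Lemma~\ref{harris} to the chain killed at $z$, with $U=V$ and $b=1/a$. It gives $\Pp_x(T_z>2nt_1)\le2V(x)(53/54)^n$.
\end{proof}

Let $\tau(y,n)$ denote the passage time from $y$ to $y-n$. It is almost surely finite by \eqref{drift}, and it is the sum of independent times $\tau(j,1)$, $y-n<j\le y$.

\begin{lemma}\label{pause}
For $n\le x$ and $k\ge0$, $\tau(x+k,n)$ is stochastically at most $\tau(x,n)$.
\end{lemma}

\begin{proof}
Let $X(0)=x$ and $Y(0)=x+k$. When $X=i$ and $Y=i+k$, allow the following transitions:
\begin{itemize}
\item a batch of size $j$ joins both, with intensity $\lambda_j(i+k)$;
\item a batch of size $j$ joins $X$ alone, with intensity $\lambda_j(i)-\lambda_j(i+k)$;
\item a customer leaves both, with intensity $\mu_i$;
\item a customer leaves $Y$ alone (an \emph{extra departure}), with intensity $\mu_{i+k}-\mu_i$.
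\end{itemize}
The second and fourth transitions make $Y<X+k$. In that case pause $Y$, and run $X$ alone until equality is restored. Then $X$ is a copy of the chain, and so is $Y$ with its pauses cut out. Since $Y\le X+k$ throughout,
\begin{equation}\label{F}
\tau(x,n)\ge\tau(x+k,n)+F,
\end{equation}
where $F$ is the total length of the pauses before $Y$ reaches $x+k-n$.
\end{proof}

We now prove Theorem~\ref{t2}(i). Suppose that $\gamma<S^{-2/3}L^{-8}$ along a sequence of systems with $S\to\infty$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ along this sequence. All $o(\cdot)$ terms are uniform in the states involved. Put
\[
T=L^2,\qquad\eta=S^{-1/3}L^{-2},\qquad\ell=\eta^{-2},\qquad s=\eta L^5,
\]
so that $Ss=\ell/L$. Call a batch \emph{large} if its size exceeds $\ell$.

\medskip\noindent\textit{Step 1: a slowly decaying eigenfunction.}
The operator $Q$ is bounded in the norm $\sup|f|/\sqrt V$. By \eqref{drift}, $e^Q\sqrt V\le(e^{-a}V+1/a)^{1/2}$. Removing finitely many rows of $e^Q$ shows that its essential spectral radius is at most $e^{-a/2}$.

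On functions modulo constants, $e^Q$ has spectral radius at least $e^{-\gamma}>e^{-a/2}$. This radius is therefore attained at an eigenvalue whose eigenspace is finite-dimensional and invariant under $Q$. We obtain a non-constant $f=O(\sqrt V)$ with $Qf=-\zeta f+\text{const}$, where $\zeta=\beta+\ii\omega$ and $\beta\le\gamma$. After conjugation we may take $\omega\ge0$.

By Theorem~\ref{t1}(i), \eqref{drift} and the Cauchy--Schwarz inequality,
\[
e^{-\zeta t}(f(x)-f(y))=\E_xf(X(t))-\E_yf(X(t))\to0.
\]
So $\beta>0$, and after adding a constant to $f$ we have $Qf=-\zeta f$.

The process $Z(t)=e^{\zeta t}f(X(t))$ is a martingale with finite second moments. Stop it at $T_z\wedge t$ and let $t\to\infty$. Since $\beta t_*=o(1)$, Lemma~\ref{centre} and \eqref{drift} give $f(x)=f(z)\E_xe^{\zeta T_z}$. Normalize so that $f(z)=1$. Then, using Jensen's inequality for the first bound,
\[
|f(x)|\le(CV(x))^{\beta t_*},\qquad|f(x)-1|\le C|\zeta|t_*V(x).
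\]
We have $\E_zV(X(t))\le C$ and $\E_zf(X(t))\to0$, so the second bound forces $|\zeta|\ge c/L$. Hence the period $\Pi=2\pi/\omega$ is $O(L)$. The first bound gives, for $t\le3T$,
\begin{equation}\label{var}
\E_z|Z(t)-1|^2\le e^{2\beta t}C^{2\beta t_*}-1=O(\eta^2/L^2).
\end{equation}
Let $G$ be the event that $|e^{\ii\omega t}f(X(t))-1|\le\eta$ for all $t\le3T$. Since $\beta T=o(\eta)$, Doob's inequality gives $\Pp_z(G^c)=O(L^{-2})$.

\medskip\noindent\textit{Step 2: the phase.}
Let $I$ be the largest interval of states containing $z$ in which every step $i\to i-1$ occurs during $[0,2T]$ with $\Pp_z$-probability at least $1/L$. By Lemma~\ref{centre} and \eqref{drift}, for any fixed $t$ the chain started at $z$ avoids $z$ during $[t,t+T/3]$ with probability $o(1/L)$. A path that leaves $I$ before time $T$ and visits $z$ during $[T,2T]$ makes one of the two downward steps adjacent to $I$. Hence w.h.p.\ the chain stays in $I$ up to time $T$.

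Each $y\in I$ is visited by time $2T$ with probability at least $1/L$, and hence by some path in $G$. So $\bigl||f(y)|-1\bigr|\le\eta$. The left side of \eqref{var} is the expected sum of the squared moduli of the jumps of $Z$. Therefore
\[
\sum_{i-1,\,i\in I}|f(i)-f(i-1)|^2=O(\eta^2/L).
\]
On $I$ write $f=|f|e^{\ii\omega\theta}$, where $\theta$ is real, $\theta(z)=0$ and $\omega|\theta(i)-\theta(i-1)|\le2|f(i)-f(i-1)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
|\theta(x)-\theta(y)|=o(\Pi)\qquad\text{for }x,y\in I,\ |x-y|\le\ell.
\end{equation}

Put $\delta=\eta\Pi$, and note that
\begin{equation}\label{sd}
s/\delta=L^5/\Pi\ge cL^4.
\end{equation}
Say that $(t,x)$ is \emph{in phase} if $x\in I$ and $\theta(x)+t$ is within $\delta/2$ of a multiple of $\Pi$. On $G$, the point $(t,X(t))$ is in phase whenever $t\le3T$ and $X(t)\in I$. Along a piece of path that is in phase, the multiple can change only when $\theta(X)$ jumps by at least $\Pi-\delta$ in the same direction. By \eqref{smooth}, this requires a large batch.

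\medskip\noindent\textit{Step 3: two properties of the phase.}
From any initial state, the number of offered customers plus the number of departures in $[0,2s]$ has mean at most $4Ss=o(\ell)$. So w.h.p.
\begin{equation}\label{short}
\text{no large batch is offered in }[0,2s],\quad\text{and}\quad\sup_{t\le2s}|X(t)-X(0)|\le\ell/2.
\end{equation}
A path from $z$ that is in phase and satisfies \eqref{short} has $|\theta(X(s))+s|\le\delta/2$. By \eqref{smooth}, $s=o(\Pi)$.

First, the phase measures time. From any $y\in I$, w.h.p.
\begin{equation}\label{clock}
|\theta(y)-\theta(X(t))-t|\le\delta\qquad\text{for all }t\le2s\text{ with }X(t)\in I.
\end{equation}
Indeed, by the strong Markov property at $T_y$, this fails modulo $\Pi$ with probability at most $L\,\Pp_z(G^c)=o(1)$. The multiple of $\Pi$ is zero by \eqref{smooth}, \eqref{short} and $s=o(\Pi)$.

Second, the phase is almost increasing:
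\begin{equation}\label{mono}
\theta(y)\ge\theta(x)-2\delta\qquad\text{for }x,y\in I,\ x\le y\le x+\ell.
\end{equation}
Suppose that $x<y\le z$ or $z\le x<y$. With $\Pp_z$-probability at least $1/(2L)$, the chain visits $y$ and later $x$ before time $3T$. So some path in $G$ does this. That path contains a piece from $y$ to $x$ that stays in $[x,y]$. No large batch joins during this piece, so $\theta(y)\ge\theta(x)-\delta$. For $x<z<y$, apply this twice.

\medskip\noindent\textit{Step 4: postponing a batch.}
Describe a large batch by the triple $(t,x,k)$ of its joining time, the state it finds, and its size. Its \emph{ends} are $(t,x)$ and $(t,x+k)$. Call it \emph{special} if one of its ends is not in phase, or if both are in phase and
\begin{equation}\label{alt}
k\ge S/L^3\qquad\text{or}\qquad\theta(x+k)-\theta(x)\ge\Pi/2.
\end{equation}
Start the chain at $z$, and let $\sigma$ be the first time a special batch joins. On special triples, the law $\nu$ of this batch has density
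\begin{equation}\label{dens}
\Pp_z(\sigma>t,\ X(t)=x)\,\lambda_k(x)
\end{equation}
with respect to $dt$.

W.h.p.\ the path is in phase on $[0,T]$ and visits $z$ during $[T/3,2T/3]$. Since $T/3>\Pi$, the multiple of $\Pi$ has increased by then, which requires a special batch. So w.h.p.\ $\sigma\le2T/3$ and both ends of the batch at $\sigma$ are in phase.

Also, w.h.p.\ $X(\sigma-)\le r'S$, where $r'=(1+r)/2$. Indeed, before $\sigma$ the chain agrees with the chain in which batches of size at least $S/L^3$ are deleted. That chain starts at $z\le\lceil rS\rceil$, has jumps of size $o(S)$, and has negative drift above $rS$. Its martingale part has variance at most $(S^2/L^3+S)T=o(S^2)$ on $[0,T]$. By Doob's inequality, w.h.p.\ it stays below $r'S$ on $[0,T]$.

Now draw $(t,x,k)$ from $\nu$, and run a fresh copy of the chain from $x$ for time $s$. Let $x'$ be its final state. When $x,x+k\in I$, statements \eqref{sd}--\eqref{mono} show that w.h.p.\ no large batch joins and $x'<x$. The number of departures is dominated by a Poisson variable of mean $Ss\to\infty$, so also $x-x'\le2Ss$ w.h.p.

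On this event $\lambda_k(x)\le\lambda_k(x')$, by \eqref{balk}. By the Markov property, the law of $(t+s,x',k)$ restricted to this event has density at most
\[
\Pp_z(\sigma>t+s,\ X(t+s)=x')\,\lambda_k(x').
\]
On triples with an end out of phase this is exactly the density \eqref{dens}, and such triples have $\nu$-measure $o(1)$. Hence w.h.p.\ both ends of $(t+s,x',k)$ are in phase too.

Fix one outcome with all these properties, and put $h=x-x'$. We have found non-random numbers $x\le r'S$, $\ell<k\le S$ and $1\le h\le2Ss$ such that $[x-h,x+k]\subset I$ and \eqref{alt} holds. Moreover, by \eqref{smooth} and $s=o(\Pi)$,
\begin{equation}\label{par}
|\theta(x)-\theta(x-h)-s|\le\delta,\qquad|\theta(x+k)-\theta(x+k-h)-s|\le\delta.
\end{equation}

\medskip\noindent\textit{Step 5: the upper descent is too fast for \eqref{par}.}
We claim that $\tau(x,h)\le2s$ w.h.p. Consider a path from $x$ that satisfies \eqref{short} and \eqref{clock} and has not reached $x-h$ by time $2s$. Then $X(2s)\in(x-h,x+\ell/2]\subset I$ and $\theta(X(2s))\le\theta(x-h)-s+2\delta$. This contradicts \eqref{mono}, which proves the claim.

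By Lemma~\ref{pause}, $\tau(y,n)\le2s$ w.h.p.\ whenever $y\ge x$ and $n\le h$. So \eqref{clock} gives
\begin{equation}\label{blocks}
\theta(y)-\theta(y-n)\le3s\qquad\text{for }n\le h,\ [y-n,y]\subset[x,x+k].
\end{equation}

Now use the construction of Lemma~\ref{pause} with these $x,k$ and with $n=h$. By \eqref{clock} and \eqref{par}, w.h.p.\ both passage times are within $2\delta$ of $s$. By \eqref{F}, w.h.p.\ $F\le4\delta$.

By \eqref{short}, w.h.p.\ $X\le x+\ell/2$ during its passage. In such states $i$, extra departures have intensity $\min(k,S-i)\ge c_1k$, where $c_1=(1-r')/2$. Put $g=\lceil c_1ks/4\rceil$. Since $ks\ge\ell s\to\infty$, w.h.p.\ at least $g$ extra departures occur from such states in the first $s/2$ units of unpaused time, and all their pauses count towards $F$.

Given the past, an extra departure with $X=i$ starts a pause distributed as $\tau(i,1)$. By Lemma~\ref{pause}, these pauses can be coupled to dominate independent copies of $\tau(\lceil x+\ell/2\rceil,1)$. So the sum of $g$ such copies is at most $4\delta$ w.h.p. By the same lemma, $\tau(y,n)\le4\delta$ w.h.p.\ whenever $n\le g$ and $y-n\ge x+\ell/2$. For such $n$ and $y\le x+k$, \eqref{clock} gives $\theta(y)-\theta(y-n)\le5\delta$.

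Since $h=o(\ell)$, the interval $[x+k-h,x+k]$ can be cut into $\lceil h/g\rceil$ pieces of this kind. By \eqref{par}, $s-\delta\le5\delta\lceil h/g\rceil$. As $s/\delta\to\infty$, it follows that
\[
h\ge c\,ks^2/\delta.
\]
This rules out both cases of \eqref{alt}. If $k\ge S/L^3$, then $h\le2Ss$ gives $s/\delta\le CL^3$, contrary to \eqref{sd}. In the other case, \eqref{blocks} gives
\[
\frac\Pi2\le3s\left\lceil\frac kh\right\rceil\le\frac{6sk}h\le\frac{C\delta}s=\frac{C\,\Pi}{L^5},
\]
which is false for large $S$. Theorem~\ref{t2}(i) is proved. \qed

\section{Examples}

In each example the chain has a closed set of states within $\{0,\dots,S\}$, and we work on this set. There nobody waits, so the customers leave independently.

\subsection{A periodic system: proof of Theorem~\ref{t1}(ii)}

Let $m=\lfloor\sqrt{\rho S}/8\rfloor$ and $\mu(t)=\ln16$. Batches of size $64m$ are offered with intensity $m$ during the first quarter of each unit period, and not at other times. A batch joins if and only if $X<m$. Conditions \eqref{balk} and \eqref{load} hold. The set $\{0,\dots,65m-1\}$ is closed, and $65m\le S$ for large $S$. A customer stays for time $u$ with probability $16^{-u}$.

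Let $X(0)<m$, and consider three exceptional events.
\begin{enumerate}[(a)]
\item No batch is offered in $[0,1/4]$. This has probability $e^{-m/4}$. Otherwise the first offered batch joins.
\item Fewer than $m$ members of that batch remain at time $5/4$. Given the joining time, their number is binomial with mean at least $64m/32=2m$. By the Chernoff bound, this event has probability at most $e^{-m/4}$.
\item At least $m$ of the initial customers and the members of that batch remain at time $2$. Given the joining time, their number is a sum of independent indicators with mean at most $65m/128$. This event has probability at most $2^{-m}e^{65m/128}\le e^{-m/6}$.
\end{enumerate}
Outside these events exactly one batch joins in $[0,2)$, with $X(1)\ge m$ and $X(2)<m$. By periodicity,
\[
\Pp_0\bigl(X(2j)<m,\ X(2j+1)\ge m\bigr)\ge1-3(j+1)e^{-m/6}.
\]
For $N=2\lfloor e^{m/6}/24\rfloor$ and large $S$, this gives $\|\vp^0(N)-\vp^0(N+1)\|\ge1$.

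It remains to turn this into a bound on the asymptotic rate. Put $n=65m$. Let $R$ be the one-period transition operator on the zero-sum vectors in $\mathbb C^n$, and let $\kappa\le1$ be its spectral radius. We have shown that $\|R^N\|_2\ge1/(2\sqrt n)$ in the Euclidean operator norm. The Frobenius norm of $R$ is at most $\sqrt n$.

Write the Schur form of $R$ as a diagonal part plus a strictly triangular part, and expand its $N$-th power. Products with $n$ or more triangular factors vanish, so
\[
\frac1{2\sqrt n}\le\sum_{j<n}\binom Nj\kappa^{N-j}n^{j/2}\le\kappa^{N-n}(Nn)^n.
\]
Hence $-\ln\kappa\le Cm^2e^{-m/6}$. Differences of unit vectors span the zero-sum vectors, so $\gamma\ln16\le-\ln\kappa\le e^{-c\sqrt S}$. \qed

\subsection{A homogeneous system: proof of Theorem~\ref{t2}(ii)}

Let $\mu=1$. If $Qf=-\zeta f$ on a finite closed set, with $f\ne0$ and $\zeta\ne0$, then $f$ is non-constant and $\E_xf(X(t))=e^{-\zeta t}f(x)$. Hence $\gamma\le\operatorname{Re}\zeta$.

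Put $m=\lfloor(\rho S/2)^{2/3}\rfloor$. Batches of size $2m$ are offered with intensity $\sqrt m$, and join if and only if $X\le m$. Conditions \eqref{balk} and \eqref{load} hold, and $\{0,\dots,3m\}$ is closed.

Let $\tau$ be the time of the first transition $m+1\to m$. If $X(0)=m$, then
\[
\tau=\frac{\xi_0}{\sqrt m}+\sum_{j=m+1}^{3m-J}\frac{\xi_j}j.
\]
Here the $\xi_j$ are independent standard exponential variables, and $J$ counts the departures before the first batch. Given $\xi_0$, the variable $J$ is dominated by a Poisson variable of mean $\xi_0\sqrt m$, and it is independent of the other $\xi_j$. So $\E J^4=O(m^2)$. Comparing with the sum up to $3m$, we get
\[
\E(\tau-\ln3)^4=O(m^{-2}),\qquad\E e^{2\tau}\le\frac{\sqrt m}{\sqrt m-2}\prod_{j=m+1}^{3m}\frac j{j-2}=O(1).
\]

Let $\bar\tau=\E\tau=\ln3+o(1)$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
\E_me^{\zeta\tau}=e^{\zeta\bar\tau}+O(1/m)\qquad\text{uniformly for }|\zeta-2\pi\ii/\bar\tau|\le1.
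\]
By Rouch\'e's theorem, the equation $\E_me^{\zeta\tau}=1$ has a root $\zeta=2\pi\ii/\bar\tau+O(1/m)$. Put $f(x)=\E_xe^{\zeta\tau}$. Since $f(m)=1$, conditioning on the first jump gives $Qf=-\zeta f$ at every state of the closed set, including $m+1$. So $\gamma\le C/m\le CS^{-2/3}$. \qed

\subsection{Harmonic batch sizes}

Uniformity in $S$ is lost even for the batch intensities $\lambda/(Sk)$ used in the examples of \cite{Z}. Let $\mu=1$ and $\lambda=\rho S$, and let batches join only an empty system. Thus $\lambda_k(0)=\rho/k$, and $\lambda_k(i)=0$ for $i\ge1$.

The function $f(k)=\prod_{j=1}^kj/(j-\zeta)$ satisfies $Qf=-\zeta f$ at the states $1,\dots,S$. Put $H=\sum_{k\le S}1/k$. Since $\zeta f(k)/k=f(k)-f(k-1)$, for $\zeta\ne0$ the equation at state $0$ is equivalent to
\[
f(S)=1+H\zeta-\zeta^2/\rho.
\]
With $\zeta=w/H$, the two sides converge locally uniformly to $e^w$ and $1+w$ as $S\to\infty$. By Hadamard's factorization theorem, $e^w=1+w$ has a non-zero root. Hurwitz's theorem now gives $\gamma=O(1/\ln S)$.

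\section{Conclusion}

For single services, batches of size at most $S$ and offered load always at most $\rho<1$, exponential convergence survives balking. A rate independent of the number of servers does not. The best rate that any method can guarantee for the whole class is $\exp(-\Theta(\sqrt S))$, or $S^{-2/3+o(1)}$ when the intensities are constant.

We have not matched the constants multiplying $\sqrt S$ in Theorem~\ref{t1}. We expect that the factor $(\ln S)^{-8}$ in Theorem~\ref{t2} can be removed, but have not proved this. The worst-case rate when service also takes place in batches remains to be found.

\end{document}
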